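# Behavioral Portfolio Selection in Incomplete Markets with a Nonzero Terminal Risk Premium: The Structure of Optimal Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Zhou (2008) proved that an investor with cumulative prospect theory preferences in a complete market accepts one fixed loss, that is, sells a single binary option. They left the incomplete market open. We study an Itô market with zero interest rate and an arbitrary filtration, for smooth preferences with a strictly convex utility on losses and power-type growth conditions. We assume that the minimal pricing kernel has all moments, and that the market price of risk is bounded near the terminal time, where its norm has a positive limit. We prove that the support of every optimal loss has Lebesgue measure zero, so the loss is a finite or countable sum of binary options on nested events. Under a further growth condition on losses, an optimal portfolio exists among those whose wealth is a supermartingale under the minimal martingale measure. One example needs infinitely many options. In a second example the risk premium vanishes before the terminal time, and the support of the optimal loss contains an interval.

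## 1 Introduction

Cumulative prospect theory (CPT), due to Tversky and Kahneman (1992), values a position through its gains and losses relative to a reference point. The utility is convex on losses, and probabilities are distorted on both sides. Portfolio selection under this criterion is not a concave problem, and dynamic programming does not apply to it.

Jin and Zhou (2008) solved the problem in a complete Itô market. Their main result, Theorem 4.1, shows that the loss part of an optimal terminal wealth is
$$(X^*)^-=a\,\mathbf 1_{\rho>c},$$
where $\rho$ is the pricing kernel and $a,c$ are constants. This fact reduces their problem to a concave problem for the gains and a program in two real variables. Their concluding section asks about incomplete markets.

Within complete markets, several of their hypotheses have since been removed. Xia and Zhou (2016) and Xu (2016) dispensed with the monotonicity condition used to compute the gains, and Xu (2014) allowed the kernel to have atoms. Zhang, Jin and Zhou (2011) added a bound on losses, which then appears as a second loss level. Rásonyi and Rodrigues (2013) found essentially sharp conditions for well-posedness and existence under power-type preferences.

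Less is known in incomplete markets. He and Zhou (2011) and Rásonyi and Rodrigues (2013) covered deterministic coefficients, for which one kernel prices all the relevant claims. Reichlin (2012) considered finite mixtures of complete models. Rásonyi and Rodríguez-Villarreal (2016) proved existence in a weak formulation of certain factor models. Carassus and Rásonyi (2015), in discrete time, and Chau and Rásonyi (2017), with frictions, obtained existence by allowing outside randomization. Bernard and Sturm (2022) developed cost-efficiency in general incomplete markets, but their results on optimal portfolios require a preference for diversification, which CPT lacks. To our knowledge, the form of the optimal loss has not been determined when the coefficients carry general unhedgeable risk.

This paper addresses that question. The argument of Jin and Zhou uses the fact that there is one budget constraint, whereas an incomplete market typically imposes infinitely many. We use a different fact. If the risk premium is nonzero at the terminal time, then optimality forces the last increment of wealth to be nearly a Gaussian, traded quantity on the part of the loss region where the terminal wealth has a density. A rapidly oscillating function of the terminal wealth can therefore be almost replicated. Adding such a claim bunches the losses together, which an investor with a convex utility prefers. The use of fast oscillations is analogous to the proof of Legendre's condition in the calculus of variations.

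Under the regularity and growth assumptions stated below, the contributions are as follows: 1) when the terminal risk premium is nonzero, every optimal loss is a sum of binary options on nested events, whatever the filtration; 2) infinitely many options may be needed, and the conclusion can fail when the premium vanishes; 3) the number of loss levels is at most the codimension of the claims replicable at zero cost, which gives back the single fixed loss in a complete market. We also prove an existence theorem, so that the first result is not vacuous.

Section 2 sets up the model and Section 3 states the results. Sections 4–6 develop the tools, and Section 7 assembles the proofs. Section 8 contains the examples and Section 9 concludes. Two technical lemmas are in the appendix.

## 2 The Model

Fix a terminal time $T$ and a filtered probability space $(\Omega,\mathcal F,P,\{\mathcal F_t\})$ satisfying the usual conditions. It carries an $m$-dimensional $\mathcal F_t$-Brownian motion $W$. The filtration may be larger than that of $W$, and $\mathcal F_0$ need not be trivial.

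The interest rate is zero. There are $m$ stocks driven by $W$, with progressively measurable appreciation rates $\mu(t)$ and invertible volatility matrix $\sigma(t)$. The market price of risk $\theta:=\sigma^{-1}\mu$ satisfies $\int_0^T|\theta|^2dt<\infty$ a.s. Fix an initial endowment $x_0\in\mathbb R$, measured from the reference point. A portfolio $\pi$ generates the wealth
$$x(t)=x_0+\int_0^tH(s)^\top[dW(s)+\theta(s)ds],\qquad H:=\sigma^\top\pi,$$
where $H$ is progressively measurable and $\int_0^T|H|^2dt<\infty$ a.s. Put
$$\rho(t):=\exp\Big\{-\int_0^t\theta^\top dW-\frac12\int_0^t|\theta|^2ds\Big\},\qquad \rho:=\rho(T).$$

**Assumption 2.1.** $\rho(\cdot)$ is a martingale, $E\rho^s<\infty$ for every $s\in\mathbb R$, and $\theta$ is bounded on $[t_0,T]$ for some $t_0<T$.

This holds if $\theta$ is bounded, as in Jin and Zhou (2008). Define the minimal martingale measure by $dQ=\rho\,dP$. Let $\mathcal X$ be the set of terminal values of wealth processes that are $Q$-supermartingales. Let $\mathcal X_b$ consist of the elements of $\mathcal X$ that are bounded below. These are exactly the terminal values of tame portfolios, that is, portfolios whose wealth process is bounded below.

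Preferences are given by utilities $u_\pm$ and distortions $T_\pm$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

**Assumption 2.2.** $u_\pm:\mathbb R^+\to\mathbb R^+$ are continuous and strictly increasing, with $u_\pm(0)=0$. On $(0,\infty)$, $u_-$ is $C^2$ and $u_-''<0$.

**Assumption 2.3.** $T_\pm$ are continuous on $[0,1]$ and $C^2$ on $(0,1)$, with $T_\pm(0)=0$ and $T_\pm(1)=1$. For some $\gamma_\pm,\bar\gamma_\pm\in(0,1]$ and $\alpha\in(0,\gamma_+)$,
$$c\le \frac{T_\pm'(p)}{p^{\gamma_\pm-1}(1-p)^{\bar\gamma_\pm-1}}\le C,\qquad u_+(x)\le C(1+x^\alpha).$$

Assumptions 2.1–2.3 are in force throughout. They allow concave power distortions, and those of Tversky and Kahneman (1992) with parameter at most one and positive derivative. Concavity of $u_+$ is not required. Since $|s^\gamma-1|\le|s-1|$ for $s\ge0$ and $\gamma\in(0,1]$, Assumption 2.3 implies
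$$|T_\pm(q)-T_\pm(p)|\le C\,T_\pm'(p)\,|q-p|,\qquad p\in(0,1),\ q\in[0,1].\tag{2.1}$$

Write $u(x):=u_+(x^+)-u_-(x^-)$, so that $u'>0$ and $u''>0$ on $(-\infty,0)$. The CPT value of a random variable $X$ with distribution function $F$ is
$$V(X)=V_+(X^+)-V_-(X^-):=\int_0^\infty T_+(1-F)\,du-\int_{-\infty}^0T_-(F)\,du .$$
Lemma 4.1 shows that the first term is finite on $\mathcal X$. We consider two problems:
$$\text{Maximize }V(X)\text{ subject to }X\in\mathcal X_b,\tag{2.2}$$
$$\text{Maximize }V(X)\text{ subject to }X\in\mathcal X.\tag{2.3}$$
The first is the formulation of Jin and Zhou. The second permits unbounded losses, as do Rásonyi and Rodrigues (2013).

## 3 Main Results

The next two assumptions are imposed only where stated.

**Assumption 3.1.** As $t\uparrow T$, $|\theta(t)|$ converges in probability to a random variable $\Theta$ with $\Theta>0$ a.s.

For example, Assumptions 2.1 and 3.1 hold if $\theta(t)$ is a bounded, continuous, nowhere vanishing function of an adapted càdlàg factor process in $\mathbb R^n$. The factor may be correlated with $W$, may jump, and need not be Markovian.

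**Assumption 3.2.** There is $\beta>\max\{\alpha,\gamma_-\}$ such that $u_-(x)\ge cx^\beta$ for $x\ge1$.

The inequalities $\alpha<\gamma_+$, $\alpha<\beta$ and $\gamma_-<\beta$ come from Rásonyi and Rodrigues (2013). For power functions they are necessary for well-posedness in the Black–Scholes market, apart from boundary cases.

**Theorem 3.1.** *Let Assumption 3.1 hold. Suppose that $X^*$ solves (2.2), or that Assumption 3.2 holds and $X^*$ solves (2.3). Let $S$ be the closed support of the law of $X^*$, and let $l:=\inf S$.*

*(i) The set $S\cap(-\infty,0)$ has Lebesgue measure zero.*

*(ii) Let $(y_i,y_i+a_i)$ be the finitely or countably many components of $(l,0)\setminus S$. Then*
$$(X^*)^-=\sum_i a_i\,\mathbf 1_{X^*\le y_i}\quad\text{a.s.}\tag{3.1}$$
*Moreover, $P(X^*=y_i)>0$ whenever $P(X^*>y_i)>0$, and the atoms of $X^*$ are dense in $S\cap(-\infty,0)$.*

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, Problem (2.3) has a finite supremum and admits a solution.*

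Let $\mathcal R$ be the space of terminal values of bounded wealth processes that start from zero. Let $d_*$ be its codimension in $L^\infty(\mathcal F_T)$.

**Theorem 3.3.** *If $d_*<\infty$, then a solution of (2.2) or (2.3) takes at most $d_*$ negative values, outside a null set.*

When $W$ generates the filtration, $d_*=1$, and we recover the fixed loss of Jin and Zhou. The last theorem shows that no such finiteness holds in general, and that Assumption 3.1 cannot be dropped.

**Theorem 3.4.** *There are preferences satisfying Assumptions 2.2, 2.3 and 3.2, and two markets satisfying Assumption 2.1, with the following properties for $x_0=-1$. In each market, (2.2) and (2.3) have the same nonempty set of solutions.*

*(a) In the first market Assumption 3.1 holds, and every solution has infinitely many negative atoms.*

*(b) In the second market $\theta=0$ near $T$, and the support of every solution contains an interval of losses.*

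Formula (3.1) says that the investor sells a ladder of binary options, written on her own optimal fund. The losses she leaves open form a null set, as they do in a complete market. Unhedgeable risk can, however, raise the number of loss levels from one to infinity.

## 4 Lotteries and Local Utility

We first enlarge the set of claims by randomization, a device used by Carassus and Rásonyi (2015). Here it serves only as a tool.

Extend $P$ and $Q$ to $\Omega\times[0,1]$ by taking the product with Lebesgue measure. A *lottery* is an $\mathcal F_T\otimes\mathcal B([0,1])$-measurable $\xi\in L^1(Q)$ such that
$$\bar\xi:=\int_0^1\xi(\cdot,s)\,ds\le X\quad\text{for some }X\in\mathcal X .$$
We say that $X$ *funds* $\xi$, and denote the set of lotteries by $\mathcal L$. Since $\mathcal X$ is convex, a mixture of lotteries by an independent coin is a lottery. So is the result of following a lottery by a bounded fair bet.

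**Lemma 4.1.** *For $\xi\in\mathcal L$, $s\in(0,1)$ and $y>0$,*
$$P(\xi>y)\le C_s(E_Q\xi^+/y)^s,\qquad V_+(\xi^+)\le C(1+E_Q\xi^+)^\alpha.\tag{4.1}$$

*Proof.* Hölder's inequality gives $P(A)\le Q(A)^s(E\rho^{-s/(1-s)})^{1-s}$, and the first bound follows. Choose $s$ with $s\gamma_+>\alpha$ and put $z:=1+E_Q\xi^+$. Then
$$V_+(\xi^+)\le u_+(z)+C\sum_{j\ge0}2^{-js\gamma_+}u_+(2^{j+1}z)\le Cz^\alpha .$$
Q.E.D.

The following notation is used from now on. For $t\in[t_0,T)$ put $\delta:=T-t$ and $E_t:=E[\,\cdot\mid\mathcal F_t]$. Let $\mathbf e:=\theta/|\theta|$, or a fixed unit vector where $\theta=0$. Define
$$N_0:=\frac1{\sqrt\delta}\int_t^T\mathbf e^\top dW,\qquad N:=N_0+\frac1{\sqrt\delta}\int_t^T|\theta|\,ds,$$
$$R:=\frac{\rho}{\rho(t)},\qquad M:=\frac{1-R}{\sqrt\delta},\qquad \Xi:=\{|M|>\delta^{-1/4}\}.$$
Lemma A.1 lists their properties. In particular, a bounded claim $g(N)$, where $g$ may depend on $\mathcal F_t$, can be bought at time $t$ for $E_t[Rg(N)]$. Limits are taken as $t\uparrow T$ unless otherwise indicated.

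**Lemma 4.2.** *If $\xi\in\mathcal L$ is bounded below, then $V(\xi)\le\sup_{\mathcal X_b}V$.*

*Proof.* On random variables with a common lower bound, $V$ is lower semicontinuous for convergence in law. This follows from Fatou's lemma for the gains and dominated convergence for the losses. By rounding down and truncating, we may thus assume that $\xi$ takes finitely many values $y_1<\dots<y_n$.

Let $X=x(T)$ fund $\xi$. Then $X$ is bounded below, and so is $x(\cdot)$. Since $X$ is $\mathcal F_{T-}$-measurable,
$$E_t\xi\le E_t[X\wedge y_n]\to X\wedge y_n\le X .$$
Hence $(x(t)-E_t\xi)^-\to0$ in probability.

Choose a nondecreasing step function $g$, with $\mathcal F_t$-measurable thresholds, such that $g(N_0)$ and $\xi$ have the same conditional law given $\mathcal F_t$. Then $E_t[Rg(N)]=E_t\xi$ and $P(g(N)\ne g(N_0))\le Cn\sqrt\delta$. Following $x(\cdot)$ until $t$ and then buying $g(N)$ gives
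$$x(t)-E_t\xi+g(N)\in\mathcal X_b .$$
This claim dominates $g(N)-(x(t)-E_t\xi)^-$, which is bounded below uniformly in $t$ and converges in law to $\xi$. Q.E.D.

For a lottery $\xi$, write $F$ for its distribution function and $S$ for its support, and put $l:=\inf S$, $r:=\sup S$. Call $\xi$ *unimprovable* if $V(\xi)>-\infty$, $\xi^-\in L^s(P)$ for some $s>1$, and
$$V(\tilde\xi)\le V(\xi)\quad\text{for all }\tilde\xi\in\mathcal L\text{ with }\tilde\xi\ge l.$$
By Lemma 4.2, every solution of (2.2) is unimprovable.

Fix an unimprovable $\xi$ with $l<r$, and a point $y_*\in(l,r)$. On $(l,r)$ define
$$w(y):=\begin{cases}T_-'(F(y)),&y<0,\\ T_+'(1-F(y)),&y\ge0,\end{cases}\qquad U(y):=\int_{y_*}^yw\,du,\tag{4.2}$$
and extend $U$ to the endpoints by limits. This strictly increasing function is the local utility of Machina (1982).

A *competitor* is a lottery $\tilde\xi$ with values in $[l,r]$ and $U(\tilde\xi)\in L^1(P)$. We write $\tilde F$ for its distribution function and $\Delta:=\tilde F-F$. Define the linearization error
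$$e(y,p):=w(y)p+\begin{cases}T_-(F(y))-T_-(F(y)+p),&y<0,\\ T_+(1-F(y)-p)-T_+(1-F(y)),&y\ge0.\end{cases}$$
By (2.1), $|e(y,p)|\le Cw(y)|p|$. Also $e(y,p)=o(p)$ as $p\to0$ for each $y$.

**Lemma 4.3.** *(i) $U(\xi)\in L^1(P)$, and $U(\xi)^+\in L^s(P)$ for some $s>1$.*

*(ii) Every competitor satisfies $EU(\tilde\xi)\le EU(\xi)$ and*
$$V(\tilde\xi)-V(\xi)=E[U(\tilde\xi)-U(\xi)]+\int_l^re(y,\Delta(y))\,du(y).\tag{4.3}$$

*(iii) If $x\in S$ and $l<y_1<x<y_2<r$, then $U(x)$ is at least the value at $x$ of the chord of $U$ over $[y_1,y_2]$. In particular, some affine function dominates $U$ and equals it at $x$.*

*Proof.* (i) We have $EU(\xi)^-=\int_l^{y_*}wF\,du$. The integrand is at most $CT_-(F)$ for $y<0$ and is bounded for $y\ge0$, so the integral is finite. By Minkowski's inequality,
$$\|U(\xi)^+\|_s\le\int_{y_*}^rw\,(1-F)^{1/s}du .$$
For $s$ close to $1$, Assumption 2.3 and (4.1) show that the integrand is bounded, and is $O(y^{-\alpha'})$ at infinity for some $\alpha'>\alpha$. This integral is therefore finite too.

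(ii) Fubini's theorem gives $\int w|\Delta|\,du\le E|U(\tilde\xi)-U(\xi)|<\infty$ and $E[U(\tilde\xi)-U(\xi)]=-\int w\Delta\,du$. This proves (4.3). Apply (4.3) to the mixture with distribution function $F+\varepsilon\Delta$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. The error term vanishes by dominated convergence, so $EU(\tilde\xi)\le EU(\xi)$.

(iii) On $\{|\xi-x|<\varepsilon\}$, replace $\xi$ by a fair bet with outcomes $y_1,y_2$. By (ii), the difference between $U$ and the chord has a nonnegative mean on this event, which has positive probability. Let $\varepsilon\downarrow0$. It follows that every chord slope to the right of $x$ is at most every chord slope to the left, which gives the affine function. Q.E.D.

## 5 The Loss Part

This section proves the central step.

**Proposition 5.1.** *Let Assumption 3.1 hold and let $X\in\mathcal X$ be unimprovable. Then $S\cap(-\infty,0)$ has Lebesgue measure zero.*

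Throughout the section we suppose that this set has positive measure. We write $x(\cdot)$ for the wealth process of $X$.

### 5.1 Curvature of the local utility

Call $x\in S\cap(-\infty,0)$ *regular* if $S$ accumulates at $x$ from both sides and $F$ has a finite derivative $f(x)$ there. Almost every point of $S\cap(-\infty,0)$ is regular. At a regular point put
$$b(x):=u'(x)w(x),\qquad \kappa(x):=-u'(x)T_-''(F(x)),\qquad a(x):=\kappa(x)f(x)-u''(x)w(x).$$
The function $u'w$ has derivative $-a(x)$ at $x$. Hence, as $y\to x$,
$$D(x,y):=U(x)+b(x)(y-x)-U(y)=\tfrac12a(x)(y-x)^2+o((y-x)^2).\tag{5.1}$$
Let $\psi(z):=\min\{z^2,|z|\}$.

**Lemma 5.1.** *At a regular point, $f>0$, $\kappa>0$ and $0<a<\kappa f$. Moreover, there is $c(x)>0$ such that $D(x,y)\ge c(x)\psi(y-x)$ for all real $y\in[l,r]$.*

*Proof.* Lemma 4.3(iii) gives $D\ge0$, so $a\ge0$. Since $u''w>0$, we obtain $\kappa f>a\ge0$. Thus $f$ and $\kappa$ are positive.

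On $\{|X-x|<\varepsilon\}$, replace $X$ by a fair bet with outcomes $x\pm\varepsilon$. This replaces $F$ on $[x-\varepsilon,x+\varepsilon)$ by its average $F_\varepsilon$. On that interval, $F(y)-F_\varepsilon=f(x)(y-x)+o(\varepsilon)$ uniformly, and this difference integrates to zero. Expanding $T_-$ about $F_\varepsilon$, the change in $V$ is
$$\int_{x-\varepsilon}^{x+\varepsilon}[T_-(F)-T_-(F_\varepsilon)]u'\,dy=\tfrac23\varepsilon^3f(x)\big[u''(x)w(x)-\tfrac12\kappa(x)f(x)\big]+o(\varepsilon^3).$$
It cannot be positive. So $\kappa f\ge2u''w$, and $a\ge u''w>0$.

By (5.1), the lower bound on $D$ holds in a neighborhood of $x$. Choose $y_+\in S$ in that neighborhood with $y_+>x$. For $y>y_+$, Lemma 4.3(iii) at the point $y_+$ gives
$$D(x,y)\ge D(x,y_+)\frac{y-x}{y_+-x}.$$
The same argument applies on the left. Q.E.D.

By the theorems of Lusin and Egorov, there is a compact set $K$ of regular points, of positive measure, on which $f$ is continuous, (5.1) holds uniformly, and $c(x)$ is bounded away from zero. Then $a$ and $b$ lie between positive constants on $K$.

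Since $a<\kappa f$, we can shrink $K$ around one of its density points and obtain the following.

- There are positive constants with $a_1<\kappa_0f_0$ such that $a\le a_1$ and $f\ge f_0$ on $K$.
- $K$ lies in an open interval $I$ of length at most one, with $\bar I\subset(l,r)\cap(-\infty,0)$. The endpoints of $I$ are continuity points of $F$.
- $-u'(y)T_-''(p)\ge\kappa_0$ for all $y\in I$ and all $p$ in an open interval containing $F(\bar I)$.

The singular part of a law is carried by the points where its distribution function has an infinite derivative. So the law of $X$ has density $f$ on $K$. Put $\Omega_K:=\{X\in K\}$ and $p_K:=P(\Omega_K)\ge f_0|K|>0$. Almost surely on $\Omega_K$, $X$ is a Lebesgue density point of $K$.

For $x\in K$, with $a=a(x)$ and $b=b(x)$, define
$$\Lambda(x,y,z):=D(x,y)-bz(y-x)+\frac{b^2z^2}{2a}=U(x)-U(y)+b(1-z)(y-x)+\frac{b^2z^2}{2a},\tag{5.2}$$
$$\Pi(x,y,z):=\min\{(y-x-bz/a)^2,1\}+(1+|U(y)|)\mathbf 1_{y\notin I}.$$
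By (5.1), uniformly in $x\in K$ and $z\in\mathbb R$,
$$\Lambda(x,y,z)=\tfrac a2(y-x-bz/a)^2+o((y-x)^2).\tag{5.3}$$

**Lemma 5.2.** *There are $c_1\in(0,1]$, $z_0>0$ and a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$ such that*
$$\Lambda(x,y,z)\ge c_1\Pi(x,y,z)-\omega(|z|)z^2$$
*for $x\in K$, real $y\in[l,r]$ and $|z|\le z_0$.*

*Proof.* Take a large constant $C_0\ge\max_Kb/a$, and then a small $z_0$. If $|y-x|\le C_0|z|$, then $y\in I$ and (5.3) gives the claim.

If $|y-x|>C_0|z|$, then $|z||y-x|\le\max\{C_0^{-1},z_0\}\psi(y-x)$. Lemma 5.1 therefore gives $\Lambda\ge D/2$. The first term of $\Pi$ is at most $4\psi(y-x)\le CD$. For $y\notin I$, the distance $|y-x|$ is bounded away from zero, so
$$1+|U(y)|\le C+b|y-x|+D\le CD .$$
Q.E.D.

### 5.2 The last increment of optimal wealth

Let $k$ be the smallest point of $K$ nearest to $x(t)$, and let $d:=|x(t)-k|$. In the rest of this section,
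$$a=a(k),\qquad b=b(k),\qquad z=1-R=\sqrt\delta M,\qquad \Pi=\Pi(k,X,z).$$
Use Lemma 5.2 off $\Xi$, and the second expression in (5.2) on $\Xi$. For small $\delta$ this gives $\Lambda(k,X,z)\ge c_1\Pi-\Gamma$, where
$$\Gamma:=\omega(\delta^{1/4})z^2+C\big(1+U(X)^++RX^-\big)\mathbf 1_\Xi .$$
Lemmas 4.3(i) and A.1, with Hölder's inequality, show that $E\Gamma=o(\delta)$.

Let $A\in\mathcal F_t$. Suppose that on $A$ the investor switches at time $t$ to a claim $g(N)$ with values in $I$ and price $x(t)$. The resulting terminal wealth $\tilde X\in\mathcal X$ equals $X$ off $A$, and it is a competitor. By (5.2),
$$U(\tilde X)-U(X)=\Lambda(k,X,z)-\Lambda(k,\tilde X,z)+bR(\tilde X-X).$$
On $A$ we have $E_t[RX]\le x(t)=E_t[R\tilde X]$. Also $\mathbf 1_ARX$ is integrable, since $RX^-$ is integrable and $x(t)\in I$ on $A$. Lemma 4.3(ii) now gives
$$0\ge E[U(\tilde X)-U(X)]\ge E\big[\mathbf 1_A\big(c_1\Pi-\Gamma-\Lambda(k,\tilde X,z)\big)\big].\tag{5.4}$$

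**Lemma 5.3.** *On $\Omega_K$, $d/\sqrt\delta\to0$ in probability.*

*Proof.* In (5.4) take any $A\subset\{x(t)\in I\}$, with $\tilde X=x(t)$ on $A$. Since $\Lambda(k,x(t),z)\le C(d^2+z^2)$ there, we obtain
$$E_t\Pi\le C(d^2+\delta+E_t\Gamma)\quad\text{on }\{x(t)\in I\}.$$
We use the symbols $O_P$ and $o_P$ on $\Omega_K$. On this event $x(t)\to X\in K$, so $d\to0$ and eventually $x(t)\in I$. The conditional Markov inequality gives $\Pi=O_P(d^2+\delta)$. As $z=O_P(\sqrt\delta)$, it follows that
$$|X-x(t)|=O_P(d+\sqrt\delta).$$
Since $X$ is a density point of $K$, we also have $d=o(|X-x(t)|)$ a.s. on $\Omega_K$. Thus $d=o_P(d+\sqrt\delta)$, which is the assertion. Q.E.D.

Choose numbers $\eta_\delta\to0$ so slowly that the event $A:=\{d\le\eta_\delta\sqrt\delta\}$ satisfies $P(\Omega_K\setminus A)\to0$. Off $\Omega_K$, $d$ has a positive limit. Hence $P(A\triangle\Omega_K)\to0$.

Let $\hat N$ be $N$ truncated at $\pm\delta^{-1/4}$, and put
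$$v:=\frac ba|\theta(t)|,\qquad Y:=x(t)+v\sqrt\delta\,\hat N .$$
By Lemma A.1(iii),
$$E[\mathbf 1_A(Y-k-bz/a)^2]=o(\delta).\tag{5.5}$$
For fixed $\tau>0$ and $\lambda\in[0,1/6)$, define
$$\varepsilon:=\tau\sqrt\delta,\qquad m_t:=E_t[R\sin(Y/\varepsilon)],\qquad h:=\lambda\big(\sin(Y/\varepsilon)-m_t\big),$$
$$\tilde X:=(Y+\varepsilon h)\mathbf 1_A+X\mathbf 1_{A^c}.$$
The claim $Y+\varepsilon h$ has price $x(t)$, and $|\tilde X-k|\le C\delta^{1/4}$ on $A$. So (5.4) applies for small $\delta$. Moreover, $E[\mathbf 1_A(\tilde X-k)^2]=O(\delta)$. Substituting (5.3) and (5.5) into (5.4), we find
$$0\ge E[U(\tilde X)-U(X)]\ge c_1E[\mathbf 1_A\Pi]-\tfrac12a_1\varepsilon^2E[\mathbf 1_Ah^2]-o(\delta).\tag{5.6}$$
The choice $\lambda=0$ gives $E[\mathbf 1_A\Pi]=o(\delta)$. Together with (5.5), this yields
$$E\big[\mathbf 1_A\min\{(X-Y)^2,1\}\big]=o(\delta),\qquad E\big[\mathbf 1_A\mathbf 1_{X\notin I}(1+|U(X)|)\big]=o(\delta).\tag{5.7}$$
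Thus on $\Omega_K$ the last increment of wealth is $v\sqrt\delta N$, up to an error of smaller order.

### 5.3 An oscillating improvement

*Proof of Proposition 5.1.* Fix $\lambda\in(0,1/6)$ such that
$$\kappa_0f_0(1-6\lambda)^2>a_1(1+6\lambda).\tag{5.8}$$
Under $Q$, $N$ is standard normal and independent of $\mathcal F_t$. Hence
$$|m_t|\le e^{-v^2/(2\tau^2)}+2Q(|N|>\delta^{-1/4}),\qquad \limsup E|m_t|\le Ee^{-c\Theta^2/\tau^2},$$
with $c$ independent of $\tau$. Since $\Theta>0$ a.s., we can fix $\tau$ so small that $\limsup E|m_t|\le\lambda p_K$.

By (5.7) and the Riemann–Lebesgue lemma,
$$E[\mathbf 1_A\sin^2(Y/\varepsilon)]=\int_K\sin^2(y/\varepsilon)f(y)\,dy+o(1)\to p_K/2 .$$
Since $h^2\le\lambda^2(\sin^2(Y/\varepsilon)+3|m_t|)$, we get
$$\limsup E[\mathbf 1_Ah^2]\le\tfrac12\lambda^2p_K(1+6\lambda).\tag{5.9}$$

Next we bound $\Delta=\tilde F-F$ from below. Let $\varphi(y):=\mathbf 1_K(y)\sin(y/\varepsilon)$. Fubini's theorem and (5.7) give
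$$-\frac1\varepsilon\int\Delta\varphi\,dy=\frac1\varepsilon E\int_X^{\tilde X}\varphi\,dy=E\Big[\mathbf 1_A\int_0^h\mathbf 1_K(Y+\varepsilon s)\sin(Y/\varepsilon+s)\,ds\Big]+o(1).$$
On $\Omega_K$, $Y-X=o_P(\varepsilon)$ and $X$ is a density point of $K$. Replacing $\mathbf 1_K$ by $1$ therefore changes the expectation by $o(1)$. Furthermore,
$$\int_0^h\sin(Y/\varepsilon+s)\,ds\ge h\sin(Y/\varepsilon)-\tfrac12h^2\ge\lambda\sin^2(Y/\varepsilon)-\lambda|m_t|-2\lambda^2 .$$
Consequently,
$$\liminf\Big(-\frac1\varepsilon\int\Delta\varphi\,dy\Big)\ge\tfrac12\lambda p_K(1-6\lambda).$$
Since $\int\varphi^2dy\to|K|/2\le p_K/(2f_0)$, the Cauchy–Schwarz inequality gives
$$\liminf\varepsilon^{-2}\int_I\Delta^2dy\ge\tfrac12\lambda^2p_Kf_0(1-6\lambda)^2.\tag{5.10}$$

It remains to estimate the error term in (4.3). As $\tilde X\to X$ in probability, $\tilde F\to F$ at the endpoints of $I$. For small $\delta$, the third property of $I$ and Taylor's formula thus give
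$$e(y,\Delta(y))u'(y)\ge\tfrac12\kappa_0\Delta(y)^2,\qquad y\in I .$$
For $y\notin I$, the events $\{X\le y\}$ and $\{\tilde X\le y\}$ can differ only on $A\cap\{X\notin I\}$. By (5.7),
$$\int_{(l,r)\setminus I}|e(y,\Delta(y))|\,du\le CE\big[\mathbf 1_A\mathbf 1_{X\notin I}|U(X)-U(\tilde X)|\big]=o(\delta).$$
Combining these two bounds with (4.3), (5.6), (5.9) and (5.10), we obtain
$$\liminf\frac{V(\tilde X)-V(X)}{\varepsilon^2}\ge\frac{\lambda^2p_K}4\Big[\kappa_0f_0(1-6\lambda)^2-a_1(1+6\lambda)\Big].$$
The right side is positive by (5.8). This contradicts the unimprovability of $X$. Q.E.D.

## 6 Well-Posedness and Attainability

**Proposition 6.1.** *Under Assumption 3.2, $V$ attains a finite maximum on $\mathcal L$, and every maximizer is unimprovable.*

*Proof.* The a priori estimate follows the idea of Rásonyi and Rodrigues (2013). Let $\xi\in\mathcal L$ with $v_-:=V_-(\xi^-)<\infty$. For $y\ge1$, the inequality $u_-(y)T_-(P(\xi^-\ge y))\le v_-$ gives
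$$P(\xi^-\ge y)\le C(v_-y^{-\beta})^{1/\gamma_-}.$$
Fix $s\in(1,\beta/\gamma_-)$. Then $\|\xi^-\|_s\le C(1+v_-^{1/\beta})$. By Hölder's inequality, the same bound holds for $E_Q\xi^+\le x_0+E_Q\xi^-$. Lemma 4.1 yields
$$V(\xi)\le C(1+v_-^{\alpha/\beta})-v_-.$$
So the supremum is finite. Along a maximizing sequence $(\xi_n)$, both $\|\xi_n^-\|_s$ and $E_Q\xi_n^+$ are bounded.

By Lemma B.1, a subsequence converges in law to some $\xi\in\mathcal L$. The gain terms converge by (4.1) and dominated convergence, and Fatou's lemma applies to the loss terms. Thus $\xi$ is a maximizer. Every maximizer has $\xi^-\in L^s$, so it is unimprovable. Q.E.D.

We now remove the randomization. Concave envelopes are a standard tool for non-concave expected utility; see Reichlin (2012) and Bichuch and Sturm (2014). The latter paper assumes that a dual optimizer has no atoms. We use Assumption 3.1 instead.

**Proposition 6.2.** *Under Assumption 3.1, every unimprovable lottery belongs to $\mathcal X$.*

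*Proof.* Let $X=x(T)$ fund the unimprovable lottery $\xi$. Then $\bar\xi=X$, for otherwise $\xi+X-\bar\xi$ would be strictly better. Let $\nu$ be the conditional law of $\xi$ given $\mathcal F_T$. Suppose that $\nu$ is nondegenerate on an event of positive probability. On that event $l<X<r$.

*Step 1: a line touching $U$ twice.* Take rationals $y_1<y_2$ in $(l,r)$. Consider the event on which $y_1<X<y_2$ and the chord of $U$ over $[y_1,y_2]$, evaluated at $X$, exceeds $\int U\,d\nu$. On it, replace $\nu$ by the law on $\{y_1,y_2\}$ with mean $X$. Lemma 4.3(ii) shows that the event is null. Therefore
$$\int U\,d\nu\ge\hat U(X)\quad\text{a.s. on }\{l<X<r\},$$
where $\hat U$ is the concave envelope of $U$ on $(l,r)$. In particular $\hat U$ is finite at one point, and hence everywhere on $(l,r)$.

Let $\ell$ be a supporting line of $\hat U$ at $X(\omega)$. The last inequality forces $\nu(\omega)$ to be carried by $\{U=\ell\}$. If $\nu(\omega)$ is nondegenerate, this set has points on both sides of $X(\omega)$, and $\hat U=\ell$ between them. Only countably many lines agree with $\hat U$ on an interval. So there are a fixed line $\ell\ge U$ and real numbers $y_1<y_2$ in $[l,r]$ such that
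$$U(y_1)=\ell(y_1),\qquad U(y_2)=\ell(y_2),\qquad P(y_1<X<y_2)>0 .$$
The slope $b$ of $\ell$ is positive. Choose a compact interval $J\subset(y_1,y_2)$ whose interior contains $X$ with positive probability, and put $A:=\{x(t)\in J\}$.

*Step 2: a binary option gains order $\sqrt\delta$.* On $A$, switch at time $t$ to $Y:=y_1+(y_2-y_1)\mathbf 1_{N>n_t}$, where $n_t$ makes the price equal to $x(t)$. On $A$, $n_t$ is bounded uniformly in $t$. Let $\phi$ be the standard normal density. Since $U(Y)=\ell(Y)$, Lemma A.1 gives
$$\begin{aligned}E\big[\mathbf 1_A\big(U(Y)-\ell(x(t))\big)\big]&=b\sqrt\delta\,E[\mathbf 1_AMY]\\&=b(y_2-y_1)\sqrt\delta\,\big(E[\mathbf 1_A|\theta(t)|\phi(n_t)]+o(1)\big).\end{aligned}$$
By Assumption 3.1, this is at least $c\sqrt\delta$ for small $\delta$.

*Step 3: the lottery gains less.* Since $E_t[R\xi]\le x(t)$, we have $E[\mathbf 1_A(U(\xi)-\ell(x(t)))]\le E[\mathbf 1_A\Upsilon]$, where
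$$\Upsilon:=U(\xi)-\ell(x(t))-bR(\xi-x(t))=U(\xi)-\ell(\xi)+b\sqrt\delta M(\xi-x(t)).$$
Put $G:=\{\xi\ge y_2,\ \ell(\xi)-U(\xi)\ge b(\xi-y_1)/2\}$. We split $A$ into three parts.

On $A\cap G\setminus\Xi$, the second expression gives $\Upsilon\le0$ for small $\delta$. On $A\cap G\cap\Xi$, the first gives $\Upsilon\le U(\xi)^++C$, which contributes $o(\sqrt\delta)$.

On $G^c$ we have $\xi^+\le C(1+U(\xi)^+)$, so $\xi\mathbf 1_{G^c}\in L^s(P)$ for some $s>1$. By Lemma A.1(iv),
$$E[\mathbf 1_{A\setminus G}\Upsilon]\le b\sqrt\delta\,E\big[\mathbf 1_A\big(E_t[M\xi\mathbf 1_{G^c}]-x(t)E_t[M\mathbf 1_{G^c}]\big)\big]=o(\sqrt\delta).$$

By Steps 2 and 3, the competitor $Y\mathbf 1_A+\xi\mathbf 1_{A^c}$ violates Lemma 4.3(ii) for small $\delta$. Hence $\nu$ is degenerate a.s., and $\xi=X$. Q.E.D.

## 7 Proof of Main Results

*Proof of Theorem 3.2.* By Propositions 6.1 and 6.2, $V$ has a finite maximum on $\mathcal L\supset\mathcal X$, attained in $\mathcal X$. In particular, every solution of (2.3) maximizes $V$ on $\mathcal L$ and is unimprovable. Q.E.D.

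*Proof of Theorem 3.1.* By Lemma 4.2 or the preceding proof, $X^*$ is unimprovable. Proposition 5.1 gives (i).

For $x\in S\cap(-\infty,0)$, the interval $(x,0)$ is, up to a null set, the union of the components with $y_i\ge x$. Taking lengths gives (3.1).

Suppose $P(X^*>y_i)>0$. If $y_i=l$, then $y_i$ is isolated in $S$, so it is an atom. Otherwise $y_i\in S\cap(l,r)$. If $F$ were continuous at $y_i$, then $U$ would be differentiable there, and would lie below its tangent by Lemma 4.3(iii). But $w$ is constant on $[y_i,y_i+a_i)$, so $U$ is strictly convex on this interval. This is a contradiction, and $y_i$ is an atom.

Finally, by (i), each point of $S\cap(-\infty,0)$ is either isolated in $S$ or a limit of such points $y_i$. So the atoms are dense. Q.E.D.

*Proof of Theorem 3.3.* We use the dimension count familiar from Dubins (1962), in the spirit of the corner-point argument of Jin and Zhou. Suppose the support of a solution $X$ contains $d_*+1$ negative points. Take Lipschitz functions with disjoint compact supports in $(-\infty,0)$, each positive at one of these points. Their values at $X$ are linearly independent in $L^\infty$. So some linear combination $h$ satisfies $0\ne h(X)\in\mathcal R$, and $X\pm\varepsilon h(X)$ are feasible.

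For small $\varepsilon$, the maps $x\mapsto x\pm\varepsilon h(x)$ are increasing and preserve signs. Let $q$ be the quantile function of $X$. Then
$$\begin{aligned}&V(X+\varepsilon h(X))+V(X-\varepsilon h(X))-2V(X)\\&\qquad=\int_0^{P(X<0)}\big[u(q+\varepsilon h(q))+u(q-\varepsilon h(q))-2u(q)\big]\,dT_- .\end{aligned}$$
This is positive by the strict convexity of $u$ on losses, which contradicts optimality. Q.E.D.

## 8 An Example with Infinitely Many Loss Levels

This section proves Theorem 3.4. An unhedgeable regime $L$ determines the price of a rare event $B$, and so determines how large a loss on $B$ covers the initial deficit.

Let $m=1$, $T=2$ and $x_0=-1$. Let $L$ be uniform on $[2,5]$ and independent of $W$. Take the augmented filtration generated by $L$ and $W$, with $L$ known at time $0$. Fix $q:=10^{-6}$, and let $\eta\in(0,1/10]$ be chosen below. The preferences are
$$u_+(x)=\tfrac q5(1-e^{-x}),\qquad u_-(x)=x+\eta(1-e^{-x}),\qquad T_+(p)=p,\qquad T_-(p)=\sqrt p .$$
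They satisfy Assumptions 2.2, 2.3 and 3.2, with $\alpha=\gamma_-=1/2$ and $\beta=\gamma_+=1$.

Let $B$ be the event that $W(1)$ lies below its $q$-quantile. Put
$$\zeta:=\frac{\mathbf 1_B}{qL}+\frac{(1-1/L)\mathbf 1_{B^c}}{1-q},\qquad \chi:=\tanh(W(2)-W(1)),\qquad \rho:=\zeta(1+\vartheta\chi),$$
where
$$\text{(a)}\quad\vartheta:=\eta\min\{|L-5/2|^3,1\},\qquad\text{or}\qquad\text{(b)}\quad\vartheta:=0 .$$
Then $E[\rho\mid L]=1$ and $2/5\le\rho\le1/q$. By martingale representation, $\rho(t):=E_t\rho$ is the stochastic exponential associated with some $\theta$. We take $\sigma=1$ and $\mu=\theta$.

On $[1,2]$,
$$\theta(t)=-\frac{\vartheta E_t[1-\chi^2]}{1+\vartheta E_t\chi}.$$
So Assumption 2.1 holds in both cases. Assumption 3.1 holds in case (a), and $\theta=0$ on $[1,2]$ in case (b). Note that $\theta$ is unbounded just before time $1$ and that $u_+'(0)$ is finite. Our assumptions allow both features, although those of Jin and Zhou do not.

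Every lottery satisfies
$$E[\rho X\mid L]\le-1.\tag{8.1}$$
Conversely, by martingale representation, every integrable $\mathcal F_2$-measurable $X$ satisfying (8.1) is dominated by an element of $\mathcal X$. The claim $-L\mathbf 1_B$ satisfies (8.1) with equality.

*Proof of Theorem 3.4. Step 1: existence.* Proposition 6.1 gives an optimal lottery $\xi$. The variable $W(1/2)-W(1)/2$ has a continuous law and is independent of $(L,\rho)$. Using it as a source of randomness, we construct an $\mathcal F_2$-measurable $X$ such that $(X,L,\rho)$ has the law of $(\xi,L,\rho)$. Thus (2.3) has a solution, and every solution maximizes $V$ on $\mathcal L$.

Let $X$ be any solution of (2.3). The constants below do not depend on $\eta$ or $X$.

*Step 2: bounds on the local utility.* By (8.1), $\frac25EX^+\le EX^-/q$, so $V_+(X^+)\le\frac12\|X^-\|_2$. Minkowski's inequality gives
$$V_-(X^-)\ge\int_0^\infty\sqrt{P(X^->y)}\,dy\ge\|X^-\|_2 .$$
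Since $V(X)\ge V(-L\mathbf 1_B)\ge-6\sqrt q$, we obtain $\|X^-\|_2\le12\sqrt q$ and $E|X|\le C$.

We have $\rho\le0.275/q$ on $B\cap\{L>4\}$, and $\rho\le1.1$ on $B^c$. Therefore
$$\tfrac13\le E[\rho X^-\mathbf 1_{L>4}]\le\frac{0.275}q\Big(q+12\sqrt{q\,P(X<-3)}\Big)+14\sqrt q .$$
It follows that $P(X<-3)\ge10^{-4}q$, and in particular $l<-3$. Also $r\ge-1$, because the constant $-1$ is feasible.

In this example, (4.2) defines $w$ and $U$ on all of $(l,\infty)$. Normalize $U(0)=0$. Almost everywhere,
$$U'\ge\tfrac12\ \text{ on }(l,0),\qquad U'\le55/\sqrt q\ \text{ on }(-3,0),\qquad U'\le q/5\ \text{ on }(0,\infty).\tag{8.2}$$
Since $T_+$ is linear and $T_-''\le-1/4$, the calculation leading to (4.3) gives
$$0\ge V(\tilde X)-V(X)\ge E[U(\tilde X)-U(X)]+\tfrac18\int_{-\infty}^0\Delta^2dy\tag{8.3}$$
for every lottery $\tilde X\ge l$ with $U(\tilde X)$ integrable.

*Step 3: the loss is bounded.* Suppose $l=-\infty$. For $n>3$ put
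$$\tilde X:=\max\{X,-n\}-\lambda(L)(X+2)^+,$$
where $\lambda(L)$ is the smallest number in $[0,1]$ for which (8.1) holds. It exists because $\lambda=1$ gives $\tilde X\le-2$. By minimality,
$$E[\rho\lambda(L)(X+2)^+]\le E[\rho(X+n)^-].$$
Using (8.2) and the bounds on $\rho$, we get
$$E[U(\tilde X)-U(X)]\ge(w(-n)-C)\,E(X+n)^- .$$
As $w(-n)\to\infty$, this contradicts (8.3). So $X\in\mathcal X_b$, and (2.2) and (2.3) have the same solutions.

*Step 4: excluding gaps.* Let $L_0=5/2$ in case (a), and let $L_0$ be any point of $[9/4,11/4]$ in case (b). Suppose that $-L_0$ lies in the closure of a component $(y_1,y_2)$ of $(l,0)\setminus S$. Put
$$J:=(-y_2,-y_1)\cap(2,3),\qquad j:=|J|\ge\min\{y_2-y_1,1/4\}.$$
Then $\vartheta\le\eta j^3$ on $\{L\in J\}$.

Let $\ell$ be the line that agrees with $U$ at $y_1$ and $y_2$. On the gap, $w$ is a constant in $[1/2,50/\sqrt q]$. Thus the slope $b$ of $\ell$ lies in $[1/2,55/\sqrt q]$, and
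$$0\le\ell-U\le C\eta\min\{(y_2-y_1)^2,1\}\le C\eta j^2\quad\text{on }(y_1,y_2).$$
Moreover, $U(X)\le\ell(X)$ a.s. This follows from Lemma 4.3(iii) at $y_1$ and $y_2$, and from (8.2) on the right side when $y_2=0$.

Let $\tilde X:=-L\mathbf 1_B$ on $\{L\in J\}$, and $\tilde X:=X$ elsewhere. It satisfies (8.1) and $\tilde X\ge l$. On $\{L\in J\}$, the variable $bqL\zeta$ equals $b$ on $B$. On $B^c$ it equals $b':=bq(L-1)/(1-q)$, which lies in $[q/5,1/2]$. By (8.2), $U(y)\le b'y$ for all $y$. Hence on $\{L\in J\}$,
$$U(X)-U(\tilde X)\le bqL\zeta(X-\tilde X)+C\eta j^2 .$$
On the same event, (8.1) gives $E[\zeta(X-\tilde X)\mid L]\le\vartheta E[\zeta|X|\mid L]$. Therefore
$$E[U(X)-U(\tilde X)]\le C\eta j^3 .$$

On the interval $-J$, $F$ is constant and $\tilde F$ is affine with slope $q/3$. So $\int_{-J}\Delta^2dy\ge(q/3)^2j^3/12$. Now (8.3) gives
$$0\ge(q^2/864-C\eta)j^3 .$$
We fix $\eta$ so small that this is false. Then $-L_0$ lies in the closure of no component.

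*Step 5: conclusion.* In case (b), Step 4 shows that $[-11/4,-9/4]\subset S$.

In case (a), $S\cap(l,0)$ is null by Theorem 3.1. If there were finitely many components, their closures would cover $[l,0]$, including the point $-5/2$. So there are infinitely many. By Theorem 3.1(ii), all but at most one of their left endpoints are atoms. Q.E.D.

## 9 Concluding Remarks

The single fixed loss of Jin and Zhou combines two properties: the loss is made of binary options on nested events, and one option suffices. Under our assumptions, the first property survives in any filtration, provided the risk premium is nonzero at the terminal time. The second can fail, to the point that infinitely many options are needed.

Our hypotheses on the preferences ask for more smoothness than those of Jin and Zhou, and we have taken the interest rate to be zero. We do not obtain a formula for the gains or for the numbers $a_i,y_i$. Theorem 3.1 excludes an absolutely continuous part in the law of the loss. Whether a singular continuous part can occur under its assumptions remains open.

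## Appendix

### A Trading Near the Terminal Time

**Lemma A.1.** *With the notation of Section 4, the following statements hold.*

*(i) $N_0$ under $P$, and $N$ under $Q$, are standard normal and independent of $\mathcal F_t$. Also $|N-N_0|\le C\sqrt\delta$.*

*(ii) If $g$ is bounded and $\mathcal F_t\otimes\mathcal B(\mathbb R)$-measurable, then $g(N)$ is replicated on $[t,T]$ by a bounded wealth process starting from $E_t[Rg(N)]$.*

*(iii) $E_tM=0$. For every $n$, $E_t|M|^n\le C_n$ and $P(\Xi)=O(\delta^n)$. Under Assumption 3.1, $M-|\theta(t)|N\to0$ in $L^2(P)$.*

*(iv) If $Z\in L^s(P)$ for some $s>1$, then $E_t[MZ]\to0$ in $L^1(P)$.*

*Proof.* Part (i) follows from the theorems of Lévy and Girsanov and the boundedness of $\theta$ near $T$.

For (ii), let $\tilde W(s):=\int_t^s\mathbf e^\top(dW+\theta\,ds')$, a $Q$-Brownian motion. Define
$$G(s,y):=\int g\big((y+\sqrt{T-s}\,z)/\sqrt\delta\big)\phi(z)\,dz .$$
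By Itô's formula, $G(s,\tilde W(s))$ is the wealth process with $H=\mathbf e\,\partial_yG$. It is bounded, starts from $E_Q[g(N)\mid\mathcal F_t]=E_t[Rg(N)]$, and ends at $g(N)$.

For (iii), put $R_s:=\rho(s)/\rho(t)$. Then
$$M=\delta^{-1/2}\int_t^TR_s|\theta(s)|\,\mathbf e^\top dW .$$
All conditional moments of $R_s$ are bounded. The Burkholder–Davis–Gundy and Markov inequalities give the first assertions. Furthermore,
$$E(M-|\theta(t)|N_0)^2=\delta^{-1}\int_t^TE\big(R_s|\theta(s)|-|\theta(t)|\big)^2ds\to0,$$
because $\sup_sE(R_s-1)^2\to0$ and $|\theta(s)|\to\Theta$ in $L^2$.

For (iv), $M$ is $\mathcal F_{T-}$-measurable and $E_tM=0$. So
$$E_t[MZ]=E_t\big[M\big(E[Z\mid\mathcal F_{T-}]-E_tZ\big)\big].$$
Apply Hölder's inequality and martingale convergence in $L^s$. Q.E.D.

### B A Compactness Result

We use the following finite-horizon consequence of Delbaen and Schachermayer (1999, Theorem D). Let $Z$ be an $\mathbb R^m$-valued local martingale. Suppose that the stochastic integrals $H^n\cdot Z$ are bounded below, for all $n$ and all times, by one integrable random variable. Then there are $K^n\in\operatorname{conv}\{H^n,H^{n+1},\dots\}$ and an integrand $H$ such that $H\cdot Z$ is a supermartingale and $(K^n\cdot Z)_T$ converges a.s. to a limit not exceeding $(H\cdot Z)_T$.

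**Lemma B.1.** *Let $\xi_n\in\mathcal L$. Suppose that $E_Q\xi_n^+$ is bounded and that $\|\xi_n^-\|_s$ is bounded for some $s>1$. Then a subsequence converges in law to an element of $\mathcal L$.*

*Proof.* The laws are tight by (4.1), so we may assume that they converge to a law $\nu_0$. Let $X_n$ fund $\xi_n$. We shall repeatedly replace $X_n$ by convex combinations of $X_n,X_{n+1},\dots$, and $\xi_n$ by the corresponding mixtures. This preserves the funding relation, the moment bounds and the limit $\nu_0$.

By Jensen's and Hölder's inequalities, $X_n^-$ is bounded in $L^{s_1}(Q)$ for $1<s_1<s$. By Mazur's lemma and passage to a subsequence, we may assume that $X_n\ge-Z_0$ for a single $Z_0\in L^{s_1}(Q)$. The wealth processes are then bounded below by $-\sup_tE_Q[Z_0\mid\mathcal F_t]$, which is $Q$-integrable by Doob's inequality. Apply the quoted theorem under $Q$ to $W+\int\theta\,dt$. We may thus assume that $\lim X_n\le X$ a.s. for some $X\in\mathcal X$.

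By Mazur's lemma again and a diagonal argument, we may also assume that the conditional distribution functions of $\xi_n$ given $\mathcal F_T$ converge a.s. at every rational point. The conditional laws then converge vaguely to a random subprobability measure $\nu$. Testing with continuous functions of compact support gives $E\nu=\nu_0$. So $\nu$ is a.s. a probability measure, and the convergence is weak.

Replace each $\xi_n(\omega,\cdot)$ by its increasing rearrangement, and let $\xi(\omega,\cdot)$ be the quantile function of $\nu(\omega)$. Then $\xi_n\to\xi$ a.s., and $\xi$ has law $\nu_0$. Fatou's lemma gives $\xi\in L^1(Q)$. The negative parts converge in $L^1(P)$ by uniform integrability. Applying Fatou's lemma to the positive parts along a further subsequence, we obtain $\bar\xi\le\liminf\bar\xi_n\le X$. Hence $\xi\in\mathcal L$. Q.E.D.
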